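# Sampled Pattern Matching Is a Universal Predictor for Every Stationary Ergodic Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Sampled Pattern Matching* (SPM) predictor of Jacquet, Szpankowski and Apostol finds the longest repeated suffix of the data, keeps a fraction $\alpha$ of it, and takes a majority vote over the symbols that followed this shorter suffix. Their analysis requires $\alpha>\frac12$ and a rapidly $\psi$-mixing source. We prove that SPM is asymptotically optimal for every $0<\alpha<1$ and every stationary ergodic source over a finite alphabet, including sources of zero entropy. Its frequency of errors converges almost surely to that of the best predictor that knows the source. No rate of convergence is claimed.

This follows from a general theorem on context selection. With probability one, empirical next-symbol distributions are consistent in time average *simultaneously for all* choices of context lengths that grow by at most one per step and, outside a set of times of density zero, tend to infinity and leave at least $\log^3 t$ earlier occurrences at time $t$. The main tool is an inequality for running substring counts of an individual sequence.

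**Index Terms:** Universal predictor, pattern matching, context selection, stationary ergodic source, longest match, strong consistency.

## 1 Introduction

A natural way to guess the next symbol of a sequence is to look up what followed its recent past on earlier occasions. Ehrenfeucht and Mycielski [5] proposed using the longest suffix that has occurred before. That suffix has too few occurrences for a reliable vote, and the resulting predictor is not optimal even for memoryless sources (cf. [7]). Jacquet, Szpankowski and Apostol [7] therefore shortened the suffix by a fixed factor $\alpha$. Their SPM predictor uses contexts of length about $\alpha h^{-1}\log n$ without knowing the entropy rate $h$. They analyzed it for $\alpha>\frac12$ and for $\psi$-mixing sources whose mixing coefficient decays faster than every power. Here we show that its optimality needs neither restriction.

Let $X=(X_t)$ be a stationary ergodic source over an alphabet $\mathcal A$ of size $V<\infty$. We regard it as two-sided, although only $X_1,X_2,\ldots$ are observed. The smallest long-run frequency of errors that a predictor can achieve is (cf. [2])
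$$\pi^*=1-\mathbf E\Big[\max_{a\in\mathcal A}\Pr\{X_1=a\mid X_{-\infty}^0\}\Big].$$
Let $X^*_{t+1}$ be a most probable symbol given $X_1^t$. The *redundancy* of a predictor $\hat X$ is
$$r_n=\frac1n\sum_{t=1}^n\Big(\Pr\{\hat X_{t+1}\ne X_{t+1}\}-\Pr\{X^*_{t+1}\ne X_{t+1}\}\Big).$$

The difficulty with SPM is that the same data choose the context and supply the vote. Without mixing, these two roles can be strongly dependent.

**Example 1.** *One symbol can decide many votes.* Suppose that a word $y$ occurs once and is followed by 1. Let $k_1<\cdots<k_{J+1}\le|y|$. At later times $t_1<\cdots<t_J$, suppose that the data end with the last $k_r$ symbols of $y$, but not with its last $k_{r+1}$ symbols, and are then followed by 0. If these suffixes occur nowhere else, the context of length $k_r$ at time $t_r$ has exactly one earlier occurrence. A single symbol thus causes $J$ errors. For counts frozen at a fixed time, Doob's maximal inequality limits this effect. The example shows that the corresponding inequality fails for running counts. ∎

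Other predictors are known to attain $\pi^*$ for all ergodic sources. Some use nested recurrence times [1, 11, 12], and some combine experts of all orders [6]. The closest results concern a single context whose length is essentially fixed in advance. Morvai, Yakowitz and Algoet [10] obtain consistency in probability with length $(1-\varepsilon)\log_V n$, and they note that this wastes data when the entropy is small and unknown. Morvai and Weiss [9] obtain almost sure consistency in time average for the longest context of length at most $0.1\log_V n$ that has at least $\sqrt n$ occurrences. By counting, that length equals its deterministic cap at all but $o(n)$ times. We know of no earlier theorem for general ergodic sources that covers SPM, or that is uniform over data-dependent context lengths. Averaging over time cannot be omitted: no estimator of the next-symbol distribution is almost surely consistent at all times for all ergodic sources [3, 14].

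Section 2 describes the predictors and states the results. Section 3 contains the proofs.

## 2 Main Results

### 2.1 Context Predictors

At time $t$, choose a length $k_t\le t$ and call $X_{t-k_t+1}^t$ the *context*. Following [7], we call its occurrences that end before $t$ *markers*. They may overlap. Let $L_t$ be their number, and let $\hat p_t$ be the empirical distribution of the symbols that follow them (uniform if $L_t=0$). The prediction $\hat X_{t+1}$ is a symbol maximizing $\hat p_t$, with ties broken by any rule that does not use the future.

Let $D_t$ be the length of the longest suffix of $X_1^t$ that has an occurrence ending before $t$. The SPM predictor is given by
$$k_t=\lceil\alpha D_t\rceil .$$

### 2.2 Universality of the SPM

Logarithms are natural, and $\|\cdot\|$ is the $\ell^1$ norm.

**Theorem 1** *Let $X$ be a stationary ergodic source over a finite alphabet, and let $0<\alpha<1$. The SPM predictor satisfies, almost surely,*
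$$\frac1n\sum_{t=1}^n\big\|\hat p_t-\Pr\{X_{t+1}=\cdot\mid X_1^t\}\big\|\to0 \tag{1}$$
*and*
$$\frac1n\sum_{t=1}^n 1(\hat X_{t+1}\neq X_{t+1})\to\pi^*. \tag{2}$$
*Moreover, $r_n\to0$.*

The proof uses only three features of SPM.

**Theorem 2** *Let $X$ be a stationary ergodic source over a finite alphabet, with entropy rate $h$. With probability one, (1) holds simultaneously for all sequences $(k_t)$ such that:*

- (C1) *$k_{t+1}\le k_t+1$ for all $t$;*
- (C2) *for every $k$, we have $k_t\ge k$ on a set of times of density one;*
- (C3) *$L_t\ge\log^3t$ on a set of times of density one.*

*If $h=0$, the bound in (C3) may be replaced by $L_t\ge1$.*

**Remark.** The lengths in Theorem 2 may be chosen by an adversary who sees the entire sequence. Condition (C1) says that the left end of the context never moves backwards. We do not know whether it can be dropped. Conditions of the kind (C2) and (C3) are needed, as Markov sources of large order and memoryless sources show. We have not optimized the power of the logarithm.

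## 3 Proof of the Main Results

We use Azuma's inequality, the ergodic and Shannon–McMillan–Breiman theorems (cf. [15]), and two further classical facts.

- **Recurrence** [13, 16] (cf. [15]). Let $R_k$ be the least $e\ge1$ with $X_{-k+1-e}^{-e}=X_{-k+1}^0$. Then $k^{-1}\log R_k\to h$ almost surely.
- **Maker's theorem** [8]. If uniformly bounded functions $f_t$ of the process tend to zero almost surely, then so does the time average of $f_t$ evaluated at the process shifted by $t$.

Until Section 3.5, $x=x_1x_2\ldots$ is an individual sequence and $n$ is fixed. A *window* $(i,j)$ has the word $x_i^j$, and we use the same letter for a window and its word. For a *lag* $s\le0$, put
$$N_s(i,j)=\#\{e\le s:\ i+e\ge1,\ x_{i+e}^{j+e}=x_i^j\},\qquad N=N_0 .$$
Let $M_\sigma(u)$ be the number of occurrences of the word $u$ that end at or before $\sigma$. Thus $N_s(i,j)=M_{j+s}(x_i^j)$. We often use the following *rank bound*: at most $Y$ windows with a given word have $N\le Y$.

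Let $Q$ be a stationary Markov measure of order $m\ge1$ that is positive on every subword of $x$. For $|u|\ge m$, write
$$Q(b|u)=Q(ub)/Q(u),\qquad Q^{\leftarrow}(a|u)=Q(au)/Q(u).$$

### 3.1 A Road-map to the Proof

By (C1), the context moves along a monotone path of windows. We first study such paths when they move in long steps.

**Definition 1** *An $\ell$-ladder is a sequence of distinct windows $p_r=(i_r,j_r)$, $0\le r\le S$, contained in $[1,n]$, such that $S\le4n/\ell$, each coordinate increases by between $0$ and $\ell$ at each step, and each inner corner $w_r=(i_{r+1},j_r)$ has length at least $m$.*

As words, $p_r=a_rw_r$ and $p_{r+1}=w_rb_r$. Define
$$F_r=\log\frac{Q(b_r|w_r)N(w_r)}{N(p_{r+1})},\qquad B_r=\log\frac{Q^{\leftarrow}(a_r|w_r)N(w_r)}{N(p_r)}.$$
Thus $F_r$ is the logarithmic loss of the running counts on the block $b_r$, minus that of $Q$. Let $U(u)$ be the number of $r$ for which $p_r$ has the word $u$, and put
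$$\Gamma=\sum_{r<S}\left|\log\frac{Q(p_{r+1})}{U(p_{r+1})}-\log\frac{Q(p_r)}{U(p_r)}\right| .$$

**Theorem 3 (Ladder inequality)** *Let $\ell\ge\ell_0(V)$, $n\ge n_0(\ell)$ and $Q(x_1^n)\ge e^{-Vn}$. Every $\ell$-ladder satisfies*
$$\sum_rF_r^+\le4\Big(\sum_rF_r^-+\Gamma\Big)+n\ell^{-1/10}. \tag{3}$$

Here $F^\pm=\max(\pm F,0)$. For an ergodic source, $\sum F_r^-$ and $\Gamma$ are small, since otherwise the source could be compressed below its entropy.

The idea behind Theorem 3 is as follows. If (3) fails, many blocks met along the ladder are unexpectedly rare in the counts. Some are right extensions of a context, and some are left extensions. We show that the two kinds remain rare together in shorter windows (Section 3.3). Their rarities then multiply, which reproduces the situation at a larger scale. This cannot continue forever.

Sections 3.5 and 3.6 apply (3) to an ergodic source and pass from long steps to single symbols. Throughout, $\ell$ is large, and constants in $O(\cdot)$ depend only on $V$ unless stated otherwise.

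### 3.2 Anchors

Let $\mu,\nu\ge0$ be functions on the left extensions of a word $u_0$, including $u_0$ itself. Assume that $\mu(u)\ge\sum_{a\in\mathcal A}\mu(au)$, and likewise for $\nu$. Occurrence counts up to a fixed time have this property. The first lemma is a form of the orthogonality of martingale increments.

**Lemma 1** *Put $\beta=\mu/(\mu+\nu)$. Summing over the pairs $(w,v)$ in which $v$ extends $w$ by at most $L$ symbols,*
$$\sum_{(w,v)}(\mu+\nu)(v)\,\big(\beta(v)-\beta(w)\big)^2\le L^2\min\{\mu(u_0),\nu(u_0)\}.$$

**Proof.** Let $\phi=\mu\nu/(\mu+\nu)=(1-\beta)^2\mu+\beta^2\nu$, ignoring words with $\mu+\nu=0$. Summing over the extensions $v$ of $w$ by exactly $d$ symbols,
$$\phi(w)\ge\sum_v\big[(1-\beta(w))^2\mu(v)+\beta(w)^2\nu(v)\big]=\sum_v\big[\phi(v)+(\mu+\nu)(v)(\beta(v)-\beta(w))^2\big].$$
In particular, the total of $\phi$ over the words of a given length is nonincreasing in the length. Summation over $w$ telescopes and gives at most $d\,\phi(u_0)$. Now sum over $d\le L$. ∎

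For a large number $z$, call $(w,v)$ a *drop* if $v$ extends $w$ by at most $z^3$ symbols, $\nu(v)>0$, and
$$\tfrac12e^{-z^7}\le\frac{\mu(w)}{\nu(w)}\le2,\qquad \Big(1+\frac1z\Big)\frac{\mu(v)}{\nu(v)}\le\frac{\mu(w)}{\nu(w)}.$$
Its *size* is $\nu(v)\mu(w)/\nu(w)$.

**Lemma 2** *The total size of all drops is $O(z^{16})\min\{\mu(u_0),\nu(u_0)\}$.*

**Proof.** For each drop there is an integer power $\rho$ of $1+\frac1{3z}$ with
$$\mu(v)\le\rho\nu(v),\qquad \Big(1+\frac1{3z}\Big)\rho\le\frac{\mu(w)}{\nu(w)}\le2\rho .$$
There are $O(z^8)$ possible values of $\rho$, all at most 2. For the pair $(\mu,\rho\nu)$ we have $\beta(w)-\beta(v)\ge1/(14z)$. Apply Lemma 1 with $L=z^3$ for each $\rho$. ∎

A *column* $C=(j,b,q)$ consists of a position $j$, a nonempty block $b=x_{j+1}^{j+|b|}$, and an integer *strength* $q\ge1$. Its *type* is $(b,q)$. Its *threshold*, and its *frequency* at a window $(i,j)$ and lag $s$, are
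$$\theta_C=e^{-q}Q(b|x_{j-m+1}^j)\qquad\text{and}\qquad N_s(i,j+|b|)/N_s(i,j).$$

A *row* $R=(i,a,q)$ is the mirror image of a column. Here $a=x_{i-|a|}^{i-1}$, the threshold is $\theta_R=e^{-q}Q^{\leftarrow}(a|x_i^{i+m-1})$, and the frequency is $N_s(i-|a|,j)/N_s(i,j)$. Rows and columns are called *lines*. In mirror statements, left and right are exchanged and occurrences are dated by their starting positions. The order of time is not reversed.

We now replace running counts by frozen ones, using a stopping construction of Calderón–Zygmund type. Fix a type $(b,q)$ and write $\theta(u)=e^{-q}Q(b|u)$. For subwords $u$ of length at least $m$, define a time $\tau(u)$ by induction on the length. Let $u^-$ be $u$ without its first symbol, with $\tau(u^-)=0$ when $|u|=m$. Call $\sigma\le n$ *admissible* for $u$ if

- $M_\sigma(u)>2M_{\tau(u^-)}(u)$, and
- at most a fraction $8\theta(u)$ of the occurrences counted by $M_\sigma(u)$ are followed by $b$.

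If an admissible time exists, let $\tau(u)$ be the largest one and call $u$ a *root*. Otherwise put $\tau(u)=\tau(u^-)$. The *anchored count* is $A(u)=M_{\tau(u)}(u)$.

For a column $C=(j,b,q)$, its *anchor lag* at $(i,j)$ is $s_C=\tau(x_i^j)-j$. We call $C$ *free* if this lag is negative for every $i$.

**Lemma 3** *The following statements and their mirror images hold.*

(a) *If $C$ has frequency at most $8\theta_C$ at a window $u$ and a lag $s\le0$, then $N_s(u)\le2A(u)$.*

(b) *For each $q$ and $z$, $\ \sum_{|b|\le z}\sum_{\text{roots }u}\theta(u)A(u)\le2zne^{-q}$.*

(c) *At most $16zne^{-q}$ columns of strength $q$ and block length at most $z$ are not free.*

**Proof.** If (a) failed at $u=(i,j)$, then $j+s$ would be an admissible time larger than $\tau(u)$.

At a root $u$, more than half of the occurrences counted by $A(u)$ end in $(\tau(u^-),\tau(u)]$. Since $\tau$ is nondecreasing under left extension, each position is counted in this way for at most one root of a given type. The thresholds at one position, summed over $|b|\le z$, total at most $ze^{-q}$. This proves (b).

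The position of a column that is not free is counted by $A(u)$ for some root $u$, and it is followed by $b$. There are at most $8\theta(u)A(u)$ such positions for each root, so (b) gives (c). ∎

### 3.3 Amplification Property

Fix a ladder as in Theorem 3. The *height* of $p_r$ is
$$H_r=\log\frac{N(p_r)}{U(p_r)}.$$
For $z\ge\ell$, put $\lambda=\lambda(z)=2-10/z$. A *witness* for a free column $C=(j,b,q)$ is a window $(i,j)$ of length at least $m$, of one of two kinds.

- It is *plain* if $C$ has frequency at most $\theta_C$ there at lag 0.
- It is a *crossing* if $i$ is the position of a free row, called the *companion*, and each of the two lines has frequency at most $2\lambda$ times its threshold at its own anchor lag, and at most $4\lambda$ times its threshold at the anchor lag of the other. The counts at both lags must be positive.

Witnesses for rows are defined symmetrically. By Lemma 3(a), the two anchored counts at a crossing are within a factor 2 of each other. At a plain witness, the frequency is at most $2\theta_C$ at every lag in $[s_C,0]$.

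Each line used below has an *index* $r$, such that its position is $j_r$ for a column and $i_r$ for a row. The *weight* of a set of lines of one kind, with indices $r_1<r_2<\cdots$ and strengths $q_1,q_2,\ldots$, is
$$\tfrac12\sum_kq_k-3\sum_k\log(r_{k+1}-r_k).$$

**Definition 2** *A $z$-configuration consists of a number $\ell_*\in[\ell,z]$ and at least $n/z$ disjoint groups, each of at most $z$ consecutive steps of the ladder, with the following properties.*

1. *Each group contains a ladder window of height at most $z$.*
2. *Each group carries a set of free columns and a set of free rows. Each set has disjoint blocks and weight at least $10\log z$. Each line has a specified witness.*
3. *All these lines and their companions have block lengths at most $\ell_*$ and strengths in $[5\log\ell_*,z]$. In a group running from $p_r$ to $p_{r'}$, the numbers $j,j+|b|$ for columns lie in $[j_r,j_{r'}]$, and the numbers $i-|a|,i$ for rows lie in $[i_r,i_{r'}]$. The witnesses lie in $[i_r,i_{r'}]\times[j_r,j_{r'}]$.*
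4. *The number of columns with a given type, witness word $u$ and companion type is at most*
$$z^{-30}\,\theta\,\theta'A(u). \tag{4}$$
*Here $\theta,\theta'$ are the thresholds of the column and its companion, with $\theta'=1$ for plain witnesses. The same holds for rows.*

Summing (4) over companion types, the number of lines with a given type and witness word $u$ is at most
$$2z^{-29}\,\theta A(u). \tag{5}$$

**Lemma 4** *No $z$-configuration exists for any $z\ge\ell$.*

**Proof.** Every column witness has a root among its suffixes. Assign it to the longest one. The words of a given length assigned to a root $u_0$ have total anchored count at most $A(u_0)$. So (5) and Lemma 3(b) show that, for each $d$,
$$\#\{\text{columns whose witness is }d\text{ symbols longer than its root}\}\le4z^{-28}n. \tag{6}$$
There are at least $n/z$ columns, and $0\le d<n$. Hence $z^{27}\le4n$. It therefore suffices to construct a $z^4$-configuration from any $z$-configuration.

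*Step 1: Forming tuples.* Divide the groups, in order, into tuples of 79. In each tuple, choose ladder windows $p$ and $p'$ of height at most $z$ in the first and last group. Call the other 77 groups *inner*. Let $w_0$ have the left end of $p'$ and the right end of $p$. Discard a tuple in any of the following cases.

- It spans more than $z^2$ steps. This happens at most $n/z^2$ times. In the remaining tuples, each coordinate varies by at most $z^3$.
- One of its witnesses is at most $3z^3$ symbols longer than its root. By (6) and its mirror image, this happens $O(nz^{-25})$ times. In the remaining tuples $|w_0|\ge m$, and we write $p=a_0w_0$ and $p'=w_0b_0$.
- $Q(b_0|w_0)$ or $Q^{\leftarrow}(a_0|w_0)$ is below $e^{-z^6}$. This happens at most $2Vn/z^6$ times, because $Q(x_1^n)\ge e^{-Vn}$.
- One of its witnesses $u$ has $A(u)<e^{-z^6}\max\{U(p),U(p')\}$. Given the word $p$ or $p'$, there are $e^{O(z^3)}$ possible words $u$. By (5) and $\sum_pU(p)\le n$, this happens at most $ne^{-z^6+O(z^3)}$ times.

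At least $n/(100z)$ tuples remain. Call one *heavy* if $N(w_0)>e^{z^7}A(u)$ for some witness $u$ in an inner group, and *light* otherwise.

*Step 2: Heavy tuples.* Suppose that at least half of the remaining tuples are heavy. In each of these, Step 1 and the bound on the heights give
$$\frac{N(p')}{N(w_0)}\le e^{-z^7/2}Q(b_0|w_0),\qquad \frac{N(p)}{N(w_0)}\le e^{-z^7/2}Q^{\leftarrow}(a_0|w_0).$$
Make the tuple a new group, carrying one column with block $b_0$ and one row with block $a_0$. Give both strength $\lceil z\rceil$ and the plain witness $w_0$. By Lemma 3(c), only $O(z^3e^{-z}n)$ groups are lost by requiring these lines to be free.

By Lemma 3(a), $N(p')\le2e^{\lceil z\rceil-z^7/2}\theta A(w_0)$. The rank bound then gives (4) at scale $z^4$, and likewise for rows. We obtain a $z^4$-configuration with $\ell_*=z^3$.

From now on, at least half of the remaining tuples are light.

*Step 3: New crossings.* Let $C=(j,b,q)$ and $R=(i,a,q')$ belong to inner groups of a light tuple, with $C$ in an earlier group than $R$. Put $w=(i,j)$. The witness $u=(i',j)$ of $C$ extends $aw$ to the left, and the witness $u'=(i,j')$ of $R$ extends $wb$ to the right. By Step 1, the anchor lags $s_C,s_R$ at $w$ equal those at the respective witnesses.

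We claim that, outside $O(nz^{-7})$ tuples, every such $w$ is a crossing at scale $z^4$. By symmetry, assume that $s_C\ge s_R$. Put $\kappa=1+1/z$ and consider three statements.

- (I) At $w$, each of $C,R$ has frequency at most $2\lambda\kappa$ times its threshold at its own anchor lag.
- (II) At $u'$ and lag $s_C$, the row $R$ has frequency at most $4\lambda\kappa\theta_R$.
- (III) At $w$ and lag $s_C$, the row $R$ has frequency at most $4\lambda\kappa^2\theta_R$.

We have $\lambda(z)\kappa^2\le\lambda(z^4)<2$. Hence (III) and Lemma 3(a) give $N_{s_C}(w)\le2N_{s_R}(w)$. By (I), the frequency of $C$ at $w$ and lag $s_R$ is then at most $4\lambda\kappa\theta_C$. So (I) and (III) make $w$ a crossing. It remains to count the lines for which one of the statements fails with some partner.

*Failure of (I).* Consider the column. On the extensions of its root $u_0$, let $\nu=M_{\tau(u_0)}$, and let $\mu$ count those of these occurrences that are followed by $b$. Step 1 gives $\theta_C\ge e^{-z-z^6}$. A failure therefore makes $(w,u)$ a drop of size at least $\theta_CA(u)$. Also $\mu(u_0)\le8\theta(u_0)A(u_0)$. By (5) and Lemmas 2 and 3(b), there are $O(z^{-29}z^{16}zn)$ such columns. Rows are treated in the same way.

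*Failure of (II).* If $u'$ is plain, (II) holds because $s_R\le s_C<0$. Otherwise, let $C'$ be the companion at $u'$. On left extensions of words ending at $j'$, consider the frozen counts
$$\mu=M_{j'+s_{C'}},\qquad \nu=M_{j'+s_C}.$$
The count $\mu(u')$ is within a factor 2 of the anchored count $A(u')$ of $R$, and $A(u')\le\nu(u')\le N(w_0)$. Since the tuple is light,
$$\tfrac12e^{-z^7}\le\mu(u')/\nu(u')\le2 .$$
A failure makes $(u',au')$ a drop of size at least $\theta_R\mu(u')$. By (4), the number of rows with the given word, type and companion type is at most $2z^{-30}\theta_{C'}$ times this size.

Put $c=x_{j+1}^{j'}$. Let $u_0$ be the longer of two suffixes of $u'$: the root for $C'$, and the root for $C$ followed by $c$. The word $u_0$, the length $|c|$ and the two column types determine both frozen times. We apply Lemma 2 at $u_0$, and must sum $\theta_{C'}\min\{\mu(u_0),\nu(u_0)\}$ over these data.

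- If $u_0$ is a root for $C'$, use $\mu(u_0)$. There are at most $z^5$ choices of $|c|,|b|,q$. Lemma 3(b) bounds the sum by $O(z^6n)$.
- Otherwise use $\nu(u_0)$. The thresholds $\theta_{C'}$ sum to at most $z$. Since $c$ begins with $b$, the sum of $\nu(vc)$ over words $c$ of one length is at most $8\theta(v)A(v)$ for each root $v$ for $C$. The total is $O(z^5n)$.

Allowing $z$ values of $q'$, the number of such rows is $O(z^{-30}z^{16}z^7n)=O(nz^{-7})$.

*Failure of (III) when (II) holds.* On the extensions of the root $u_0$ for $C$, let $\nu=M_{\tau(u_0)}$, and let $\mu$ count those of these occurrences that are followed by $c$. Then $A(u')\le\mu(w)\le\nu(w)\le N(w_0)$. So $(w,aw)$ is a drop of size at least $\theta_RA(u')$. The sum of $\mu(u_0)$ over types, roots and words $c$ is $O(z^4n)$. By (5) and Lemma 2, again allowing $z$ values of $q'$, there are $O(z^{-29}z^{16}z^5n)$ such rows.

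This proves the claim. Discard the exceptional tuples.

*Step 4: The new configuration.* Divide the inner groups of each remaining light tuple into a first group, three runs of 25 groups, and a last group. The rows of any one run have weight at least
$$25\cdot10\log z-24\cdot3\log z^2=106\log z, \tag{7}$$
and so do its columns. Make the whole tuple a new group, carrying the lines of its middle run. The new witness of a column is its crossing with a fixed row $R^*$ of the last inner group. The new witness of a row is its crossing with a fixed column of the first inner group. We keep $\ell_*$. Only (4) needs checking.

Fix a column type, a companion type and a new witness word $w$, and put $\tau=\tau(w)$. The old witness $u$ of such a column is a left extension of $w$ with $\tau(u)=\tau$. On the way from $w$ to $u$ we first add the block of $R^*$. By Step 3, this multiplies $M_\tau$ by at most $8\theta_{R^*}$. Later we add the blocks $a_k$ of the rows of the third run. Each multiplies $M_\tau$ by at most $8e^{-q_k}Q^{\leftarrow}(a_k|\cdot)$.

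Fix $|u|$ and the relative positions, index gaps $d_k$, block lengths and strengths of these rows. Since $Q^{\leftarrow}$ sums to one over blocks of a given length, the corresponding words $u$ satisfy
$$\sum_uM_\tau(u)\le8\theta_{R^*}A(w)\prod_k8e^{-q_k}\le8\theta_{R^*}A(w)\,z^{-106}\prod_k8e^{-q_k/2}\prod_kd_k^{-3},$$
where the last inequality is (7).

There are $O(z^6)$ choices of $|u|$ and the first position. A gap $d$ allows at most $\ell_*d$ next positions, and each block has at most $\ell_*$ lengths. Thus each row contributes to the sum over all choices a factor of at most
$$8\ell_*^2\sum_{q\ge5\log\ell_*}e^{-q/2}\sum_{d\ge1}d^{-2}\le\tfrac12 .$$
Summing over the number of rows and using (5), we find $O(z^{-129})\,\theta\,\theta_{R^*}A(w)$ columns with the given data. This is at most $(z^4)^{-30}\theta\,\theta_{R^*}A(w)$. For rows, use the columns of the first run. We have built a $z^4$-configuration. ∎

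### 3.4 Proof of the Ladder Inequality

Suppose that $T=\sum F_r^+$ violates (3). We construct a configuration, contradicting Lemma 4.

Trace a path on the real line. Step $r$ contributes a *row move* from $H_r$ to $H_r+B_r$, a *jump* to $H_{r+1}+F_r$, and a *column move* to $H_{r+1}$. The jumps have total length $\Gamma$. We have $\sum B_r^-\le-\log Q(x_1^n)\le Vn$ and $|H_r|\le\log n$. So the path has total length $O(T+n)$.

Consider the bands $[y,2y]$ with $y=2^{k+\omega}\ell^{1/4}$, $k\ge0$. Charge $\sqrt y$ each time the path passes a boundary $y$. For $\omega$ uniform in $[0,1)$, boundaries have intensity $1/(y\log2)$ at height $y\ge\ell^{1/4}$. We can therefore fix $\omega$ so that no move ends on a boundary and the total charge is
$$O\big((T+n)\ell^{-1/8}\big). \tag{8}$$
The rank bound gives $\#\{r:H_r<-v\}\le(S+1)e^{-v}$. Hence column moves descend a total of $O(S\ell^{1/4})=O(n\ell^{-3/4})$ below the lowest band.

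A *portion* is the part, inside one band, of a descending column move or an ascending row move. Let $q$ be the integer part of its length. If $q\ge\ell^{1/8}$, form the column $(j_r,b_r,q)$ or the row $(i_{r+1},a_r,q)$, and keep it if it is free. The window $w_r$ is a plain witness for it. For a column in the band $[y,2y]$,
$$2\theta A(w_r)\ge\theta N(w_r)=e^{H_{r+1}+F_r-q}\,U(w_rb_r)\ge e^yU(w_rb_r).$$
So at most
$$2e^{-y}\theta A(u) \tag{9}$$
columns of that band have a given type and witness word $u$. The same holds for rows.

Assign to each step and band a *waste*, consisting of three parts.

1. The upward movement in the band made by jumps and column moves. Its total is at most $\sum F_r^-+\Gamma$.
2. The length of each portion, less its strength if it was kept. Short portions and rounding cost at most $\ell^{1/8}+1$ each. The number of portions is at most $2S$ plus the number of boundary passages, so these costs are of order (8). Lines that are not free cost $O\big(\sum_{q\ge\ell^{1/8}}q\ell ne^{-q}\big)$ by Lemma 3(c), since one move has at most three portions with the same $q$.
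3. The amount $6\log\min(d,y^4)$ for each kept line whose predecessor of the same kind in the band is $d$ indices earlier. If the path stays in the band between them, this is at most $6d$, and these amounts total $O(S)$. Otherwise the path passes a boundary of the band between them, and these amounts are of order (8).

Let the *surplus* of a step in a band be the descent of its column move in that band, minus its waste. Since $T>4(\sum F_r^-+\Gamma)$ and $T>n\ell^{-1/10}$, the total surplus is at least $T/2$. This exceeds $\sum_yn/y$. So some band has surplus at least $n/y$. For that band $y\le2\log n$, because $H_{r+1}+F_r\le2\log n$.

Cut the ladder into groups of $\lfloor y^4\rfloor$ steps, the last possibly shorter. Each has surplus at most $y^5$ in the chosen band. Those with surplus below $y^2$ contribute at most $n/y^2+y^2$. Therefore at least $n/y^7$ groups have surplus at least $y^2$.

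In such a group, the kept columns have weight at least $y^2/2$. The upward and downward movements within the band differ by at most $y$, so the kept rows have weight at least $(y^2-y)/2$. The group contains a window of height at most $2y$. Together with (9), this gives a $y^7$-configuration with $\ell_*=\ell$. Theorem 3 follows. ∎

### 3.5 Contexts with a Fixed Left End

Now let $x$ be a realization of $X$. Let $Q$ be the Markov measure of order $m$ with the same distribution of $(m+1)$-blocks as the source measure $P$. Put
$$\varepsilon_m=H(X_{m+1}|X_1^m)-h,$$
where $H$ denotes entropy. Then $\varepsilon_m\to0$, and almost surely $-\log Q(x_1^n)=(h+\varepsilon_m)n+o(n)$. In $o(n)$ terms, $\ell$ and $m$ are fixed. None of the exceptional null sets below depends on $(k_t)$.

The next lemma is Barron's incompressibility argument [4].

**Lemma 5** *Let $\mathcal F_n$ be a fixed family of at most $e^{\gamma n+o(n)}$ subprobability distributions on $\mathcal A^n$. Almost surely,*
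$$\max_{\Xi\in\mathcal F_n}\log\frac{\Xi(x_1^n)}{Q(x_1^n)}\le(\gamma+\varepsilon_m)n+o(n).$$

**Proof.** By Markov's inequality and the Borel–Cantelli lemma, eventually $\sum_\Xi\Xi(x_1^n)\le n^2|\mathcal F_n|P(x_1^n)$. Apply the Shannon–McMillan–Breiman theorem. ∎

Fix $(k_t)$ as in Theorem 2. Suppose that $h>0$ and $0<\eta<h$. The probability that $R_k>e^{k(h-\eta)}$ for all $k\ge k_0$ tends to one as $k_0\to\infty$. By the ergodic theorem,
$$D_t\le\frac{\log n}{h-\eta}\quad\text{for all but }o(n)\text{ times }t\le n. \tag{10}$$
Put $K=\lceil2h^{-1}\log n\rceil$ if $h>0$, and $K=n$ if $h=0$. For $t\ge t_0=m+3\ell$, replace $k_t$ by $\min\{\max(k_t,t_0),K\}$. This preserves (C1). It changes only $o(n)$ contexts, since $k_t\le D_t$ whenever there is a marker.

Write the context as the window $(i(t),t)$. Join successive contexts by unit moves, first increasing the right end and then the left end. Cut this path into pieces of $\ell$ moves, discarding a final shorter piece. There are at most $2n/\ell$ pieces. Let piece $r$ run from $(I_r,J_r)$ to $(I_{r+1},J_{r+1})$, and call it *active* if $J_r<J_{r+1}$.

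If $h>0$, let $\mathcal W$ be the set of words of length at most $K$ with at least $\frac18\log^3n$ occurrences in $x_1^n$. Then $|\mathcal W|\le8Kn/\log^3n$. Call an active piece *regular* if the context at time $J_r$ belongs to $\mathcal W$ and
$$N(I_r,J_{r+1})\ge N_*:=\log^{3/2}n .$$
By (C3), the first condition fails for $o(n)$ active pieces. When it holds, the word at $(I_r,J_{r+1})$ extends a word of $\mathcal W$ by at most $\ell$ symbols at each end. The rank bound now shows that all but $o(n)$ active pieces are regular. If $h=0$, put $N_*=1$ and call all active pieces regular.

Let $\tilde p_{i,j}$ be the empirical distribution of the symbols following the occurrences counted by $N(i,j)$, *including the current one*. Put
$$d(i,j)=\sum_a\Big(\sqrt{\tilde p_{i,j}(a)}-\sqrt{Q(a|x_i^j)}\Big)^2 .$$
For $I_r\le i\le I_{r+1}$, with $b_r=x_{J_r+1}^{J_{r+1}}$, define
$$\Delta_r(i)=\sum_{J_r\le j<J_{r+1}}d(i,j),\qquad F_r(i)=\log\frac{Q(b_r|x_i^{J_r})N(i,J_r)}{N(i,J_{r+1})}.$$

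**Lemma 6** *Both $\sum_r\max_iF_r(i)^+$ and $\sum_r\max_i\Delta_r(i)$ are at most $O(\varepsilon_m+\ell^{-1/10})n+o(n)$.*

**Proof.** Write $E$ for any quantity of the form $O(\varepsilon_m+\ell^{-1}\log\ell)n+o(n)$. We first show that
$$\sum_r\max_i\big(\Delta_r(i)-F_r(i)\big)^+\le E. \tag{11}$$

If $h=0$, use $d(i,j)\le-\log\tilde p_{i,j}(x_{j+1})-\log Q(x_{j+1}|x_i^j)$. The left side of (11) is then at most $-2\log Q(x_1^n)$, as required.

If $h>0$, specify the endpoints of all pieces and, for each piece, either one left end $i$ or nothing. There are $\exp O(n\ell^{-1}\log\ell)$ specifications. Each defines a sequential probability assignment. Where nothing is specified, it uses $Q$. Elsewhere it uses the normalized geometric mean of $Q$ and the add-one estimator built from the markers of $x_i^j$.

In a regular piece, the add-one estimator is within $o(1)$ of $\tilde p_{i,j}$, and their ratio at $x_{j+1}$ is $1+o(1)$. The normalizing constant is $1-d(i,j)/2+o(1)$. So the assignment gains at least $(\Delta_r(i)-F_r(i))/2-o(1)$ over $Q$ in log probability on that piece. Irregular pieces contribute $o(n)$ to (11), because the positive transition probabilities of $Q$ are bounded below. Lemma 5 now gives (11).

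Choose $i_r^*$ maximizing $F_r(i)$. The windows $p_0=(I_0,J_0)$ and $p_{r+1}=(i_r^*,J_{r+1})$, with repetitions deleted, form a $2\ell$-ladder whose losses are the $F_r(i_r^*)$. By (11), $\sum F_r^-\le E$. We claim that also $\Gamma\le E$.

The *pattern* of step $r$ is the triple of words $(a_r,w_r,b_r)$. Let $c_r$ be the number of steps with that pattern, and set
$$f_r=\log\frac{Q(b_r|w_r)U(p_r)}{c_r},\qquad f_r'=\log\frac{Q^{\leftarrow}(a_r|w_r)U(p_{r+1})}{c_r}.$$
Then $\Gamma=\sum|f_r-f_r'|$. Grouping steps by pattern gives $\sum e^{f_r}\le(2\ell+1)^2(S+1)$, and likewise for $f_r'$. Jensen's inequality yields $\sum f_r^++\sum(f_r')^+\le E$. The sum of $f_r-f_r'$ telescopes and is at most $\log(U(p_0)/Q(p_0))=o(n)$. It therefore suffices to prove
$$\sum_rf_r\ge-E. \tag{12}$$

If $h=0$, this follows from $c_r\le U(p_r)$. If $h>0$, specify the following data:

- the block lengths of all steps, and which steps come from regular pieces;
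- the $o(n)$ symbols of $x_1^n$ outside the blocks $b_r$ of regular pieces;
- the list of patterns of regular steps, with their numbers $c_r$ and $U(p_r)$.

Each listed pattern is determined by a word of $\mathcal W$ and $O(\ell)$ further bits. So the list takes $o(n)$ bits. Given these data, generate a string by drawing, at each regular step, a listed pattern that starts from the current word, with probability $c_r/U(p_r)$. This defines a subprobability distribution giving $x_1^n$ probability at least $\prod_rc_r/U(p_r)$.

For large $n$, the whole description has $O(n\ell^{-1}\log\ell)$ bits. Lemma 5, applied to all valid descriptions of that length, gives
$$\sum_r\log\frac{c_r}{U(p_r)}\le\log Q(x_1^n)+E .$$
Since $\prod_rQ(b_r|w_r)\ge Q(x_1^n)$, we obtain (12).

Theorem 3 now bounds $\sum_r\max_iF_r(i)^+$, and (11) bounds $\sum_r\max_i\Delta_r(i)$. ∎

### 3.6 Contexts with a Moving Left End

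Lemma 6 keeps the left end fixed within each piece. The next lemma shows that, in most pieces, a single left end is nearly the worst choice at every time.

**Lemma 7** *For all but $C_\ell\sqrt{\varepsilon_m}\,n+o(n)$ active pieces, where $C_\ell$ depends only on $\ell$ and $V$, the following holds. If*
$$N(i,J_{r+1})\ge e^{-\ell^2}N(i,J_r)\quad\text{for all }i\in[I_r,I_{r+1}], \tag{13}$$
*then some $i^*\in[I_r,I_{r+1}]$ satisfies $d(i,j)\le d(i^*,j)+O(e^{-\ell^2/2})$ for all $I_r\le i\le I_{r+1}$ and $J_r\le j<J_{r+1}$.*

**Proof.** Put $\delta=e^{-2\ell^2}$. Repeat the construction of $\tau$ and of roots from Section 3.2, for words of lengths $m$ to $K+1$, with a new admissibility rule. A time $\sigma\in(\tau(u^-),n]$ is admissible if $M_\sigma(u)\ge N_*$ and
$$\sum_{b\in\mathcal A^\ell}\Big|\sum_e\big(1(x_{e+1}^{e+\ell}=b)-Q(b|u)\big)\Big|>\delta M_\sigma(u), \tag{14}$$
where $e$ runs over the ends of the occurrences of $u$ in $(\tau(u^-),\sigma]$.

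We first bound $Z=\sum_{\text{roots }u}M_{\tau(u)}(u)$. Let
$$\chi_e=\sum_{b\in\mathcal A^\ell}\big|P(b|X_{-\infty}^e)-Q(b|X_{e-m+1}^e)\big| .$$
By the chain rule and Pinsker's inequality, $\mathbf E\chi_e\le\sqrt{2\ell\varepsilon_m}$.

If $h=0$, the indicator in (14) equals $P(b|X_{-\infty}^e)$ almost surely. If $h>0$, their differences at successive occurrences of $u$ in one residue class modulo $\ell$ are bounded martingale differences. There are polynomially many choices of word, starting time and number of occurrences. By Azuma's inequality and the Borel–Cantelli lemma, replacing the indicators by these conditional probabilities eventually changes the left side of (14) by at most a constant times $\sqrt{M_\sigma(u)\log n}$. This is $o(M_\sigma(u))$, uniformly, because $M_\sigma(u)\ge N_*$.

In both cases every root has $\delta M_{\tau(u)}(u)\le2\sum_e\chi_e$. Each position $e$ appears for at most one root. The ergodic theorem gives
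$$Z\le2\delta^{-1}\sqrt{2\ell\varepsilon_m}\,n+o(n). \tag{15}$$

Discard the irregular pieces. Also discard the active pieces, at most $Z$ of them, for which $J_r\le\tau(u)$ for some suffix $u$ of $x_1^{J_r}$. In a remaining piece, let $u=(i,J_r)$, and let $\xi_i$ be the empirical distribution of the next $\ell$ symbols after the occurrences counted by $N(u)$. Let $\vartheta_i$ be the fraction of these occurrences that end by time $\tau(u^-)$, and let $\zeta_i$ be the corresponding distribution for them alone. Since $J_r$ is not admissible,
$$\big\|\xi_i-\vartheta_i\zeta_i-(1-\vartheta_i)Q(\cdot|u)\big\|\le\delta .$$

If $\vartheta_i>\delta$, then $N(u)<M_{\tau(u^-)}(u)/\delta$. By the rank bound, at most $M_{\tau(u^-)}(u)/\delta$ active pieces have this property for a given word $u$. Discard a piece if some such $u$ satisfies one of the following.

- A proper suffix of $u$, at most $\ell+1$ symbols shorter, is a root. This discards at most $(\ell+1)Z/\delta$ pieces.
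- The distribution $\zeta_i$ is at distance more than $\delta$ from the corresponding distribution, at the same time $\tau(u^-)$, of a suffix at most $\ell$ symbols shorter. Apply Lemma 1 at each root and for each $b\in\mathcal A^\ell$, with $\mu$ and $\nu$ counting the occurrences that are and are not followed by $b$. This shows that at most $\ell^2V^{2\ell}\delta^{-3}Z$ pieces are discarded.

By (15), the number of discarded pieces is as stated. In every other active piece, all $\zeta_i$ with $\vartheta_i>\delta$ use the same time and are within $\delta$ of one distribution $\zeta$, namely that of $(I_{r+1},J_r)$. Reset the other $\vartheta_i$ to zero. Then
$$\big\|\xi_i-\vartheta_i\zeta-(1-\vartheta_i)Q(\cdot|x_1^{J_r})\big\|\le3\delta\qquad\text{for all }i .$$

Conditioning $\xi_i$ on $x_{J_r+1}^j$ gives the next-symbol distribution $\tilde p_{i,j}$. By (13), it is within $6e^{-\ell^2}$ of the corresponding conditional distribution of the mixture. The latter is a convex combination of the conditional distributions of $\zeta$ and $Q$, and the weight of $\zeta$ is nondecreasing in $\vartheta_i$. Its squared Hellinger distance from the conditional distribution of $Q$ is therefore nondecreasing in $\vartheta_i$, by convexity. Take $i^*$ with the largest $\vartheta_i$. ∎

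### 3.7 Finishing the Proofs of Theorems 1 and 2

By Lemma 6 and $Q(x_1^n)\ge e^{-Vn}$,
$$\sum_r\max_i\log\frac{N(i,J_r)}{N(i,J_{r+1})}=O(n).$$
So (13) fails for $O(n/\ell^2)$ pieces, which cover $O(n/\ell)$ times. Since $d\le2$, Lemmas 6 and 7 give
$$\limsup_{n\to\infty}\frac1n\sum_{t_0\le t\le n}d(i(t),t)\le O(\varepsilon_m+\ell^{-1/10})+2\ell C_\ell\sqrt{\varepsilon_m}.$$

The $\ell^1$ distance between two distributions is at most twice their Hellinger distance. By Pinsker's inequality and the ergodic theorem, the limiting time average of $\|Q(\cdot|X_{t-m+1}^t)-P(\cdot|X_{-\infty}^t)\|$ is at most $\sqrt{2\varepsilon_m}$. Restore the $o(n)$ modified contexts, let $m\to\infty$, and then let $\ell\to\infty$. We obtain
$$\frac1n\sum_{t\le n}\big\|\tilde p_{i(t),t}-P(\cdot|X_{-\infty}^t)\big\|\to0. \tag{16}$$

If $h>0$, then $\|\tilde p_{i(t),t}-\hat p_t\|\le2/(L_t+1)$, which tends to zero in time average by (C3). If $h=0$, then $P(\cdot|X_{-\infty}^t)$ is concentrated on $X_{t+1}$, and
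$$1-\hat p_t(X_{t+1})\le2\big(1-\tilde p_{i(t),t}(X_{t+1})\big)\qquad\text{whenever }L_t\ge1 .$$
In both cases (16) holds with $\hat p_t$. Martingale convergence and Maker's theorem allow us to replace the infinite past by $X_1^t$. This proves Theorem 2.

It remains to check (C1)–(C3) for SPM. Condition (C1) follows from $D_{t+1}\le D_t+1$. For $t\ge k$, the inequality $D_t<k$ means that a word of length $k$ occurs for the first time. This happens at most $V^k$ times, which gives (C2). Also $L_t\ge1$ whenever $D_t\ge1$, which settles the case $h=0$.

If $h>0$, choose $\eta\in(0,h)$ so that $\gamma=\alpha(h+\eta)/(h-\eta)<1$, and put $k=\lceil\alpha\log n/(h-\eta)\rceil$. By (10), $k_t\le k$ for all but $o(n)$ times $t\le n$. The same argument, with the Shannon–McMillan–Breiman theorem for the reversed process in place of the recurrence theorem, gives
$$P(X_{t-k+1}^t)\ge e^{-k(h+\eta)}$$
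for all but $o(n)$ times. There are $O(n^\gamma)$ words of length $k$ with at least this probability. By the rank bound, $L_t\ge\log^3n$ for all but $o(n)$ times $t\le n$. Thus (C3) holds, and Theorem 2 gives (1).

Finally, for every distribution $p$ on $\mathcal A$,
$$0\le\max_ap(a)-p(\hat X_{t+1})\le\|\hat p_t-p\| .$$
With $p=P(\cdot|X_1^t)$, this and bounded convergence give $r_n\to0$. With $p=P(\cdot|X_{-\infty}^t)$, the ergodic theorem shows that the conditional error probabilities average to $\pi^*$. The strong law for bounded martingale differences then gives (2), and Theorem 1 is proved. ∎
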